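# Limits to Matrix Analogs of the Quantile Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auerbach and Cai (2022) bound the distribution of treatment effects for an outcome matrix by reducing each treatment arm to its eigenvalues, which take the place of quantiles. We study how much can be gained, in the worst case, by intersecting bounds of the same form. These are the bounds that map each $N\times N$ matrix separately to a Hilbert space, so that the squared distance between the two images never exceeds the mean squared treatment effect. For any $2^{o(N^2)}$ such maps, there are two networks for which the sharp identified set for the fraction of pairs that lose a link shrinks to $1/4$, while the intersected bounds converge to the scalar Fréchet–Hoeffding interval $[0,1/2]$. We also find the exact rate. Let outcomes lie in $[0,1]$ and fix $\varepsilon\in(0,1/2)$ and $\beta\in(0,2)$. Among experiments whose mean squared effect is identified to be at least $\varepsilon$, the largest effect that can always be certified has order $1/\log^3N$, whether one map is used or $\exp(N^{2-\beta})$ are. With $\exp(\beta N^2)$ maps a positive constant can be certified. No computational assumptions are used.

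## 1 Introduction

Consider a researcher who wants to know how many risk sharing relationships a savings program breaks. She observes one network among $N$ treated households and another among $N$ untreated households, without knowing which households are counterparts. If outcomes belonged to households rather than to pairs, she could keep one quantile function per group and lose nothing. Auerbach and Cai (2022, 2023) propose that she proceed in the same way with networks, using eigenvalues in place of quantiles. Their bounds are not sharp, and they leave open what could be gained by intersecting them with others (2022, Section 4.3.3).

Is there a better substitute for the quantile function, or a collection of substitutes that together approach the sharp bounds? We answer this question in the worst case for what we call *summaries*. A summary maps an outcome matrix to a Hilbert space, ignores the labels of the agents, and never overstates the mean squared difference between two matrices.

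Section 2 reviews quantiles and eigenvalues from this point of view, along with the closest negative results, due to Blum-Smith et al. (2025) and Pikhurko and Verbitsky (2026).

Section 3 states the results. Given any $2^{o(N^2)}$ summaries, there is an experiment in which the data imply that about half of all pairs change their link status, and yet every summary reports an effect near zero. When there are at most $\exp(N^{2-\beta})$ summaries for a fixed $\beta>0$, the reported mean squared effect is $O(1/\log^3N)$. For bounded outcomes and effects of fixed size, a single summary attains this rate. Over this whole range, intersecting therefore improves the worst case by at most a constant factor.

Section 4 outlines the construction, which builds on arguments of Cai, Fürer and Immerman (1992), Khot and Naor (2006), and Pikhurko and Verbitsky (2026). Section 5 gives extensions and Section 6 concludes. Complete proofs are in Appendix A.

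### 1.1 Motivating examples

The following are all summaries in the sense of Definition 1 below.

**Example 1: quantiles.** Sort the $N^2$ entries of the matrix and divide by $N$. This ignores the matrix structure and leads to the scalar Fréchet–Hoeffding bounds.

**Example 2: eigenvalues.** Sort the eigenvalues and divide by $N$. The squared distance between two such vectors is the mean square of the spectral treatment effect of Auerbach and Cai (2022).

**Example 3: row and column effects.** Write $Y_{ij}=\mu+\alpha_i+\alpha_j+E_{ij}$, where $\alpha$ and every row of $E$ sum to zero. Record $\mu$, the sorted vector $\sqrt{2/N}\,\alpha$, and the sorted eigenvalues of $E/N$. This decomposition underlies Section 5.2 of Auerbach and Cai (2022).

**Example 4: network moments.** Record the homomorphism density of a fixed simple graph, such as a triangle, divided by its number of edges.

## 2 Review of quantile and eigenvalue bounds

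Let $\mathcal Y_N$ be the set of symmetric $N\times N$ matrices with entries in $[0,1]$, and write $\|Y\|^2=N^{-2}\sum_{i,j}Y_{ij}^2$. A *network* is a binary element of $\mathcal Y_N$ with zero diagonal. A *relabeling* applies one permutation to both rows and columns. The matrix $1-Y$ has entries $1-Y_{ij}$. Logarithms are natural unless a base is shown.

### 2.1 Some standard results

**Standard result 1:** Among all joint distributions with given square integrable marginals, the smallest mean squared difference equals the squared $L^2$ distance between the two quantile functions.

See Whitt (1976). For matrices, eigenvalues give one half of this statement.

**Standard result 2:** If $\lambda(Y)$ is the sorted vector of eigenvalues of $Y/N$, then $\|\lambda(Y)-\lambda(Y')\|\le\|Y-Y'\|$, with the Euclidean norm on the left.

This is the inequality of Hoffman and Wielandt (1953). Finke, Burkard and Rendl (1987) use eigenvalue bounds of this kind for quadratic assignment. Proposition 3 of Auerbach and Cai (2022) extends the inequality to infinite populations.

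### 2.2 What is known about the other half

Standard result 2 can be very loose. Pikhurko and Verbitsky (2026) construct networks that differ on nearly half of all pairs under every relabeling, but that Weisfeiler–Leman refinement of logarithmic dimension cannot tell apart. In particular, their eigenvalues agree. That result concerns one hierarchy of statistics, and a larger logarithmic dimension does separate such networks (Dahan et al. 2026).

For arbitrary statistics, Blum-Smith et al. (2025, Section 3.6) show that weighted graphs up to relabeling cannot be embedded in Hilbert space with distortion bounded in $N$. This is a statement about ratios of distances, which does not by itself rule out a small additive error for bounded outcomes. Neither result addresses intersections of arbitrary summaries.

## 3 Bounds built from summaries

### 3.1 Model and econometric problem

#### 3.1.1 Model

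The researcher observes $Y_1,Y_0\in\mathcal Y_N$, the potential outcome matrices under treatment and control, each with its own unknown labeling. Auerbach and Cai allow the labelings to be measure preserving transformations of $[0,1]$. For $N\times N$ matrices this amounts to an unknown *coupling*: a distribution $\pi$ on $[N]^2$ with uniform marginals. If $(u_1,u_0)$ and $(u_1',u_0')$ are independent draws from $\pi$, the potential outcomes of a random pair are
$$(Y_1^*,Y_0^*)=\big(Y_1(u_1,u_1'),\,Y_0(u_0,u_0')\big).$$
The sharp identified set of a parameter is its range over all couplings. Section 5.1 shows that restricting $\pi$ to permutations does not affect the rates.

#### 3.1.2 Parameters of interest

We consider the distribution of potential outcomes $F(y_1,y_0)=P(Y_1^*\le y_1,Y_0^*\le y_0)$ and the mean squared treatment effect. The sharp lower bound on the latter is
$$D(Y_1,Y_0)=\min_\pi E\,(Y_1^*-Y_0^*)^2 .$$
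For networks, $D$ is the smallest fraction of pairs whose link the treatment could have created or destroyed.

#### 3.1.3 Econometric problem

**Definition 1:** A *label-free statistic* is a map $Q$ from $\mathcal Y_N$ to a Hilbert space that is unchanged by relabeling. It is a *summary* if also $\|Q(Y)-Q(Y')\|\le\|Y-Y'\|$ for all $Y,Y'$.

There is no restriction on the dimension of $Q$ or on the cost of computing it.

Every summary bounds $F$. Let $f_t=\mathbb 1\{Y_t\le y_t\}$ and let $F_t$ be its mean. If the agents are matched by a permutation, the matched $f_1$ and $f_0$ differ on a fraction $F_1+F_0-2F$ of pairs. Comparing $f_1$ with $f_0$ and with $1-f_0$ gives
$$\frac{F_1+F_0-1+\|Q(f_1)-Q(1-f_0)\|^2}{2}\le F(y_1,y_0)\le\frac{F_1+F_0-\|Q(f_1)-Q(f_0)\|^2}{2}.\tag{1}$$
In Example 1 these are the Fréchet–Hoeffding bounds. In Example 2 the right side is Auerbach and Cai's upper bound $\langle\lambda(f_1),\lambda(f_0)\rangle$.

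We measure the best that $J$ summaries can do together by
$$\kappa_N(\varepsilon,J)=\sup_{Q_1,\dots,Q_J}\ \inf_{D(Y_1,Y_0)\ge\varepsilon}\ \max_{r\le J}\|Q_r(Y_1)-Q_r(Y_0)\|^2 .$$
In words, the researcher fixes a list of $J$ summaries, sees the data, and reports the most informative one. The number $\kappa_N(\varepsilon,J)$ is the mean squared effect she is sure to report whenever the sharp lower bound is at least $\varepsilon$. For vectors of outcomes, Standard result 1 says that one summary reports the entire sharp bound.

### 3.2 Some new results

#### 3.2.1 A barrier for all label-free statistics

Our first result does not require the statistics to be summaries. Define the sensitivity
$$\omega_Q(t)=\max\{\|Q(Y)-Q(Y')\|:\ Y,Y'\text{ networks},\ \|Y-Y'\|^2\le t\}.$$
A summary has $\omega_Q(t)^2\le t$.

**Proposition 1:** For every $\eta>0$ there is a constant $C$ with the following property. Suppose $K:=N^2/\log(2J)\ge C$, and let $Q_1,\dots,Q_J$ be label-free statistics. Then there are networks $Y_1,Y_0$ on $N$ agents such that

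1. under every coupling, $P(Y_1^*\ne Y_0^*)$ is within $\eta$ of $1/2$;
2. $\|Q_r(Y_1)-Q_r(Y_0)\|\le C\,\omega_{Q_r}(1/\log^3K)$ for every $r\le J$;
3. both networks have mean within $\eta$ of $1/2$, and some relabeling of $Y_0$ differs from $1-Y_0$ in at most a fraction $\eta$ of entries.

Up to a constant, each statistic responds to this change in half of all pairs no more than it can respond to a change in a fraction $1/\log^3K$ of them. For the bounds (1), the consequence is as follows.

**Proposition 2:** For each $N$ fix $J_N$ summaries, where $\log J_N=o(N^2)$. There is a sequence of pairs of networks such that, at $(y_1,y_0)=(0,0)$, both $F_1$ and $F_0$ converge to $1/2$ and

1. both endpoints of the sharp identified set for $F(0,0)$ converge to $1/4$;
2. the endpoints of the intersection of the $J_N$ intervals (1) converge to $0$ and $1/2$.

The fraction of pairs that lose a link is $F_1-F(0,0)$, so the same conclusions hold for it. In the limit the distribution of treatment effects is point identified, while the intersected bounds say no more than the two link densities do.

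#### 3.2.2 A summary that attains the barrier

**Proposition 3:** There is an absolute constant $c>0$ such that, for every $N\ge2$ and $\varepsilon\in(0,1]$, some summary $Q$ satisfies
$$\|Q(Y_1)-Q(Y_0)\|^2\ge\frac{c\,\varepsilon^4}{\log^3(N/\varepsilon)}$$
for all $Y_1,Y_0\in\mathcal Y_N$ with $D(Y_1,Y_0)\ge\varepsilon$.

The summary describes a small noisy survey. For fixed $\varepsilon$, draw about $\log N$ reference agents and about $\log^2N$ pairs of respondents. Record, with Gaussian noise and without names, the outcome within each pair and between each respondent and each reference agent. Then $Q(Y)$ is a multiple of the square root of the density of this record.

#### 3.2.3 When intersecting helps

**Proposition 4:** Let $N\ge2$ and $\varepsilon\in(0,1]$, and let $R$ be an integer with $2N\log N/\varepsilon^2\le R\le N^2$. If $J\ge(30N^2/(\varepsilon R))^R$, then $\kappa_N(\varepsilon,J)\ge\varepsilon R/(4N^2)$.

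Together, Propositions 1, 3 and 4 give our main conclusion.

**Corollary 1:** Fix $\varepsilon\in(0,1/2)$.

1. For each $\beta\in(0,2)$ there are constants $c,C>0$, depending only on $\varepsilon$ and $\beta$, such that for all large $N$ and all $1\le J\le\exp(N^{2-\beta})$,
$$\frac{c}{\log^3N}\le\kappa_N(\varepsilon,J)\le\frac{C}{\log^3N}.$$
2. $\kappa_N(\varepsilon,J_N)\to0$ if and only if $\log J_N=o(N^2)$.

The threshold $1/2$ cannot be raised. If $Y_1$ and $Y_0$ have means $\mu_1$ and $\mu_0$, the independent coupling gives
$$D\le\mu_1+\mu_0-2\mu_1\mu_0\le\tfrac12+\tfrac12(\mu_1-\mu_0)^2 .$$
So for $\varepsilon>1/2$ the mean alone certifies $2\varepsilon-1$.

## 4 Sketch and discussion of the proof of Proposition 1

This section is informal. Let $k$ be a small multiple of $\log K$. Each agent has a row type $i\in[L]$ and a column type $j\in[m]$, where $L$ is of order $k^2$ and $m$ is of order $k$. The network has one switch for every $(i,j)$, which reverses the links between row type $i$ and column type $j$. A switch affects a fraction of order $k^{-3}$ of all pairs.

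### 4.1 Switch patterns that are relabelings

Agents also carry binary vectors, arranged so that two kinds of switch patterns only relabel the network.

The first kind translates a vector in $\mathbb F_2^k$, separately for each row type. It hides from a label-free statistic the parity of any small set of switches within a row. This device appears in Pikhurko and Verbitsky (2026) and goes back to Cai, Fürer and Immerman (1992).

The second kind applies one $k\times k$ matrix to all agents at once. Although an agent carries only $O(k)$ bits, the matrix has $k^2$, and it hides the relevant parities in any small set of rows. The same count of linear maps drives lower bounds for testing linear isomorphism (Grigorescu, Wimmer and Xie 2013).

### 4.2 The treatment

The treatment is a switch pattern chosen so that the two effects multiply. Any parity that survives relabeling and detects the treatment involves order $k^2$ rows, and order $k$ switches in each. This is a constant fraction of all switches. A Fourier expansion then shows that the treatment moves any label-free statistic, on average, by no more than a constant times its sensitivity to a single switch.

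Khot and Naor (2006) introduced this argument for quotients of a cube by a code. Here parities involving few switches do survive, but they cannot detect the treatment. In this respect the example resembles the relative expanders of Arzhantseva and Tessera (2015). A separate counting argument shows that no matching of agents undoes the treatment, even partially.

### 4.3 Discussion

To handle many statistics at once, we add a random background with nearly $N^2$ bits of entropy that preserves all of these relabelings. By concentration of measure, each statistic responds weakly for all but an exponentially small fraction of backgrounds. A union bound finishes the proof.

The two factors in the exponent match the survey in Proposition 3. It takes $\log N$ reference agents to locate a respondent. It takes $\log^2N$ respondents to rule out the $\exp(O(\log^2N))$ possible identities of the reference agents.

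## 5 Extensions

### 5.1 Permutations versus couplings

Let $\hat D$ be the minimum defining $D$, taken over permutations only. Then $D\le\hat D\le9D$; see Pikhurko (2010) for the $L^1$ version.

To check this, write $d(\sigma,\tau)=\|Y_1-Y_0(\sigma\cdot,\tau\cdot)\|$. The distance between $Y_0(\sigma\cdot,\tau\cdot)$ and $Y_0(\rho\cdot,\tau\cdot)$ does not depend on $\tau$, so
$$d(\sigma,\sigma)\le d(\rho,\sigma)+d(\sigma,\tau)+d(\rho,\tau).$$
Draw $\rho,\sigma,\tau$ independently from a Birkhoff decomposition of an optimal coupling. Each term on the right has mean square $D$, which proves the claim.

It follows that Corollary 1 also holds with $\hat D$ in place of $D$. It also follows that $\|Q(Y_1)-Q(Y_0)\|^2/9\le D$ for every summary.

### 5.2 Infinite populations

Let $Q$ be a Hilbert-valued statistic of symmetric functions from $[0,1]^2$ to $[0,1]$. Suppose it is invariant under measure preserving relabelings and uniformly continuous in $L^2$. Applying Proposition 1 to step functions gives pairs with $D\to1/2$ and $\|Q(Y_1)-Q(Y_0)\|\to0$. This gives a precise form to Auerbach and Cai's remark that outcome matrices lack a natural quantile function.

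### 5.3 Statistics with values in $L^1$

Map a function to the signed indicator of the region between its graph and the axis. This turns $L^1$ distance into squared $L^2$ distance. Proposition 1 therefore also holds for $L^1$-valued statistics, including distributions compared in total variation.

## 6 Conclusion

For bounded outcome matrices and a fixed effect size below $1/2$, the best summary certifies a mean squared effect of order $1/\log^3N$ in the worst case. A guarantee that does not vanish requires $2^{\Omega(N^2)}$ summaries.

These results have limits. The examples are dense and specially constructed, so eigenvalue bounds may well be informative in a given application. We do not claim that the summary in Proposition 3 can be computed efficiently. We do not determine the exact order of $\kappa_N$ when $\log J$ is both $N^{2-o(1)}$ and $o(N^2)$. Finally, the barrier does not cover general relaxations that optimize over the two matrices jointly.

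## A Appendix: proof of Propositions 1–4

### A.1 Definitions and lemmas

#### A.1.1 Standard tools

We use three standard facts.

- **Birkhoff's theorem.** Every coupling is a mixture of the couplings given by permutations.
- **Hoeffding (1963).** An average of $\nu$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2\nu t^2}$. The same holds for the lower tail and for sampling without replacement.
- **McDiarmid (1989).** If changing one of $\nu$ independent bits changes a function $g$ by at most $c$, then $P(g-Eg\ge t)\le e^{-2t^2/(\nu c^2)}$.

Applying the last fact to both tails of the Hamming distance from a set $\mathcal S\subseteq\{0,1\}^\nu$ gives
$$P(\mathcal S)\,P\big(\operatorname{dist}(\cdot,\mathcal S)\ge t\big)\le e^{-t^2/\nu}.\tag{2}$$

#### A.1.2 The construction

Fix $\eta\in(0,1/2)$. We prove Proposition 1 with $4\eta$ in place of $\eta$. In A.1 and A.2, limits are taken as $K\to\infty$ with $\eta$ fixed. Set
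$$h=\lceil\log_2(8/\eta^3)\rceil,\quad k=\lfloor\tfrac1{40}\log_2K\rfloor,\quad m=\lceil32k/\eta^4\rceil,\quad L=\lceil m^2/\eta\rceil,\quad s=2^{4k+2}.$$
Let $n$ be the largest multiple of $Lm$ with $ns\le N$.

We have $K\le2N^2$ and $s\le4K^{1/10}$, and $Lm$ is of order $\log^3K$. Hence $ns/N\to1$, and eventually $n^2\ge N^2/(64K^{1/5})$. It follows that, for large $K$,
$$Lm\ge2\log^3K,\qquad n^2\ge2(Lm)^2\log(2J),\qquad n^2\ge N^{8/5}/128.\tag{3}$$

**Parameters.** These are $a_i\in\mathbb F_2^k$ and $\Lambda_i\in\mathbb F_2^{h\times k}$ for $i\in[L]$, and $g_j\in\mathbb F_2^k$ and $\ell_j\in\mathbb F_2^h$ for $j\in[m]$.

**Agents.** There are $n$ cells. Cell $c$ has a row type $i(c)\in[L]$ and a column type $j(c)\in[m]$, and all $Lm$ combinations occur equally often. The set $V$ of agents consists of the tuples
$$v=(c,b,\alpha,p,q,\tau),\qquad c\in[n],\quad b,\alpha,p,q\in\mathbb F_2^k,\quad\tau\in\mathbb Z_4 .$$
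Each cell contains $s$ agents, who inherit its types. Write $v\sim v'$ if $v$ and $v'$ share a cell.

**Links.** For $v$ of row type $i$ and $v'=(c',b',\alpha',p',q',\tau')$ of column type $j$, let
$$\phi(v,v')=\langle a_i,q'\rangle+\langle b,p'\rangle+\langle\ell_j,\Lambda_ib\rangle+\langle g_j,\alpha\rangle\in\mathbb F_2 .$$
Let $\chi$ be the indicator of $\{2,3\}\subset\mathbb Z_4$. A *background* is a symmetric matrix $y\in\mathbb F_2^{n\times n}$. It defines the symmetric sign matrix
$$S_y(v,v')=(-1)^{\,y_{cc'}+\phi(v,v')+\phi(v',v)+\chi(\tau+\tau')}.$$
The relabeling $\tau\mapsto\tau+1$ turns $S_y$ into $-S_y$. The network $Y^y$ links distinct $v,v'\in V$ when $S_y(v,v')=1$, and has $N-ns$ further agents with no links.

**Switches and treatment.** For $x\in\mathbb F_2^{L\times m}$, let $\bar x$ be the background
$$\bar x_{cc'}=x_{i(c)j(c')}+x_{i(c')j(c)} .$$
Given $z=(z_1,\dots,z_L)\in(\mathbb F_2^h)^L$, put $x^z_{ij}=\langle\ell_j,z_i\rangle$ and $Z=\overline{x^z}$. The two networks will be $Y_0=Y^y$ and $Y_1=Y^{y+Z}$.

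**Overlays.** For permutations $\sigma,\sigma'$ of $V$, define
$$A_y(\sigma,\sigma')=\frac1{|V|^2}\sum_{v,v'}S_{y+Z}(v,v')\,S_y(\sigma v,\sigma'v'),$$
$$A^\circ(\sigma,\sigma')=\frac1{|V|^2}\sum_{\substack{v:\ \sigma v\sim v\\ v':\ \sigma'v'\sim v'}}S_Z(v,v')\,S_0(\sigma v,\sigma'v').$$

#### A.1.3 Lemmas

In Lemmas 1 and 2, the parameters and $z$ are drawn independently and uniformly.

**Lemma 1:** There is $\delta>0$, depending only on $\eta$, such that with probability tending to one:

(a) no nonempty set of at most $\delta m$ indices $j$ has $\sum g_j=0$;

(b) no nonzero $\zeta\in(\mathbb F_2^h)^L$ with at most $\delta L$ nonzero components has $\sum_i(\Lambda_i^\top\zeta_i)a_i^\top=0$.

**Proof of Lemma 1:** Since $m=O(k)$ and $L=O(k^2)$, we can choose $\delta\in(0,1)$ so that $(3/\delta)^{\delta m}\le2^{k/2}$ and $(3\cdot2^h/\delta)^{\delta L}\le2^{k^2/8}$ for all $k\ge1$.

In (a) there are at most $2^{k/2}$ sets, and each sums to zero with probability $2^{-k}$.

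For (b), fix $\zeta$ with $t$ nonzero components. Select $t'=\min(t,\lfloor k/2\rfloor)$ of them and condition on the other terms of the sum. The selected vectors $\Lambda_i^\top\zeta_i$ are independent and uniform. If the selected $a_i$ have rank $d$, the sum of the selected terms is uniform on a space of dimension $kd$. So the whole sum vanishes with probability at most $E\,2^{-kd}$.

Each selected $a_i$ lies in the span of its predecessors with conditional probability at most $2^{-k/2}$. For $k\ge6$, therefore,
$$E\,2^{-kd}\le(2^{-k/2}+2^{-k})^{t'}\le2^{-kt'/3}.$$
A union bound shows that (b) fails with probability at most
$$\sum_{t\ge1}\big(L\,2^h2^{-k/3}\big)^t+2^{k^2/8}\,2^{-k\lfloor k/2\rfloor/3}\to0.\qquad\square$$

**Lemma 2:** For large $K$, with probability at least $1/5$, we have $A^\circ(\sigma,\sigma')\le5\eta$ for all $\sigma,\sigma'$.

**Proof of Lemma 2:** We sample one agent of each type, as in Lemma 9 of Pikhurko and Verbitsky (2026). Independently, draw $v_i$ uniformly from row type $i$ for each $i\in[L]$, and $w_j$ uniformly from column type $j$ for each $j\in[m]$.

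An *assignment* gives each $v_i$ an image $\tilde v_i$, which is either an agent in its cell or the symbol $\emptyset$. It gives each $w_j$ an image $\tilde w_j$ in the same way. Set $S_0=0$ when either argument is $\emptyset$. Let $W\in[0,1]$ be the maximum over assignments of
$$\frac1{Lm}\sum_{i,j}S_Z(v_i,w_j)\,S_0(\tilde v_i,\tilde w_j).$$
Any $\sigma,\sigma'$ induce an assignment, with image $\emptyset$ for agents that leave their cell. Its value, averaged over the sample, is $A^\circ(\sigma,\sigma')$. Thus $\max A^\circ\le E[W\mid\text{parameters},z]$. By Markov's inequality it suffices to show that $EW\le4\eta$.

*Step 1: each row is a codeword.* Let $v_i$ have vectors $(b,\alpha,p,q)$ and let $w_j$ have vectors $(b_j,\alpha_j,p_j,q_j)$. Define two elements of $\mathbb F_2^{h+4k}$ by
$$X_i=(z_i+\Lambda_ib,\ b,\ \alpha,\ p,\ q),\qquad G_j=(\ell_j,\ p_j,\ g_j,\ b_j,\ a_{i(w_j)}).$$
Let $I=\{i(w_j):j\in[m]\}$. Let $\mathcal F$ record the parameters, all $w_j$, the cell and the coordinate $\tau$ of each $v_i$, and the $z_i$ with $i\in I$. Expanding the definition of $S_Z$ gives
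$$S_Z(v_i,w_j)=\epsilon_{ij}(-1)^{\langle G_j,X_i\rangle},$$
where the sign $\epsilon_{ij}$ and the vector $G_j$ are determined by $\mathcal F$. Given $\mathcal F$, the vectors $X_i$ with $i\notin I$ are independent and uniform.

*Step 2: the codewords are nearly orthogonal.* The types $i(w_j)$ are distinct except with probability $m^2/(2L)\le\eta/2$. Given distinct types, the $G_j$ are independent and uniform. By Hoeffding's inequality, the event
$$\frac1m\sum_j(-1)^{\langle G_j,X\rangle}\le\frac{\eta^2}2\quad\text{for all }X\ne0\tag{4}$$
fails with probability at most $\eta/2+2^{h+4k}e^{-\eta^4m/8}=\eta/2+o(1)$.

Condition on a value of $\mathcal F$ satisfying (4). Fix $\psi\in[-1,1]^m$, and suppose that $d$ different vectors $X$ satisfy $m^{-1}\sum_j\psi_j(-1)^{\langle G_j,X\rangle}>\eta$. Summing over them and applying Cauchy–Schwarz and (4) gives $d^2\eta^2\le d+d^2\eta^2/2$. Hence $d\le2/\eta^2$.

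*Step 3: counting.* Fix the images $\tilde w_1,\dots,\tilde w_m$. Call $i\notin I$ *matched* if some $\tilde v_i$ in the cell of $v_i$ has
$$\frac1m\sum_jS_Z(v_i,w_j)\,S_0(\tilde v_i,\tilde w_j)>\eta .$$
There are $s$ candidates for $\tilde v_i$, and by Step 2 each works for at most $2/\eta^2$ values of $X_i$. So the indices $i\notin I$ are matched independently, each with probability at most $2s/(\eta^22^{h+4k})\le\eta$. More than $2\eta L$ of them are matched with probability at most $e^{-2\eta^2L}$.

There are $(s+1)^m\le e^{5km}\le e^{\eta^2L}$ choices of $\tilde w_1,\dots,\tilde w_m$. Except with probability $e^{-\eta^2L}$, then, $W\le\eta+2\eta+m/L$. Altogether $EW\le7\eta/2+o(1)$. $\square$

From now on, $K$ is large, and the parameters and $z$ are fixed so that the conclusions of Lemmas 1 and 2 both hold. The background $y$ is uniformly random. It consists of $n(n+1)/2\le n^2$ independent bits, and each bit affects at most a fraction $2/n^2$ of the entries of $S_y$ or $Y^y$.

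**Lemma 3:** With probability tending to one, $|A_y(\sigma,\sigma')|\le7\eta$ for all $\sigma,\sigma'$.

**Proof of Lemma 3:** Fix $\sigma,\sigma'$. The $(v,v')$ term of $A_y$ has mean zero unless the cells of $\sigma v,\sigma'v'$ equal those of $v,v'$ as an unordered pair. The terms with $\sigma v\sim v$ and $\sigma'v'\sim v'$ contribute $A^\circ(\sigma,\sigma')$. All other such terms have $\sigma v\sim v'$, which holds for a fraction $1/n$ of pairs. So $EA_y\le5\eta+1/n$.

Changing one bit of $y$ changes $A_y$ by at most $8/n^2$. McDiarmid's inequality gives
$$P(A_y\ge EA_y+\eta)\le e^{-\eta^2n^2/32}.$$
There are at most $e^{2N\log N}$ pairs $(\sigma,\sigma')$. By (3), with probability tending to one, $A_y\le7\eta$ for all of them. Following both $\sigma$ and $\sigma'$ by the relabeling $\tau\mapsto\tau+1$ reverses the sign of $A_y$, which gives the lower bound. $\square$

**Lemma 4:** Let $Q$ be a label-free statistic and let $\omega=\omega_Q(2/(Lm))$. Then
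$$E\,\|Q(Y^{y+Z})-Q(Y^y)\|^2\le\omega^2/\delta^2 .$$

**Proof of Lemma 4:** Consider two families of relabelings of $V$. In each, $i$ is the row type of the agent being moved.

- For vectors $t_1,\dots,t_L\in\mathbb F_2^k$, send $\alpha$ to $\alpha+t_i$. This adds $x_{ij}=\langle g_j,t_i\rangle$ to $\phi(v,v')$ when $v$ has row type $i$ and $v'$ has column type $j$.
- For a matrix $M\in\mathbb F_2^{k\times k}$, send $(b,q)$ to $(b+Ma_i,\ q+M^\top p)$. The new terms $\langle a_i,M^\top p'\rangle$ and $\langle Ma_i,p'\rangle$ cancel, so this adds $x_{ij}=\langle\ell_j,\Lambda_iMa_i\rangle$ to $\phi(v,v')$.

Let $\mathcal N\subseteq\mathbb F_2^{L\times m}$ be the span of these arrays $x$. For every $x\in\mathcal N$ and every background $y$, the network $Y^{y+\bar x}$ is a relabeling of $Y^y$.

We claim that every $\xi\in\mathcal N^\perp$ with $\langle\xi,x^z\rangle=1$ has Hamming weight $|\xi|\ge\delta^2Lm$. Put $\zeta_i=\sum_j\xi_{ij}\ell_j$. Since $\sum_i\langle\zeta_i,z_i\rangle=\langle\xi,x^z\rangle=1$, we have $\zeta\ne0$. Orthogonality to the second family means that $\sum_i(\Lambda_i^\top\zeta_i)a_i^\top=0$. By Lemma 1(b), more than $\delta L$ of the $\zeta_i$ are nonzero, so more than $\delta L$ rows of $\xi$ are nonzero. Orthogonality to the first family means that $\sum_j\xi_{ij}g_j=0$ for each $i$. By Lemma 1(a), each nonzero row has more than $\delta m$ ones. This proves the claim.

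Now fix $y$ and expand
$$f(x):=Q(Y^{y+\bar x})=\sum_\xi\hat f(\xi)(-1)^{\langle\xi,x\rangle}.$$
Because $f$ is invariant under translation by $\mathcal N$, its coefficients vanish outside $\mathcal N^\perp$. Let $1_{ij}$ be the array with a single one, in position $(i,j)$. Adding it to $x$ changes at most a fraction $2/(Lm)$ of the entries of the network. For uniform $x$, Parseval's identity and the claim give
$$E_x\|f(x+x^z)-f(x)\|^2=4\sum_{\langle\xi,x^z\rangle=1}\|\hat f(\xi)\|^2\le\frac{4}{\delta^2Lm}\sum_\xi|\xi|\,\|\hat f(\xi)\|^2 .$$
By Parseval's identity again, the right side equals
$$\frac1{\delta^2Lm}\sum_{i,j}E_x\|f(x+1_{ij})-f(x)\|^2\le\frac{\omega^2}{\delta^2}.$$
Finally, average over $y$ and note that $y+\bar x$ is a uniform background. $\square$

### A.2 Proposition 1

Fix $r\le J$, and let $\omega=\omega_{Q_r}(2/(Lm))$ and $\Gamma(y)=\|Q_r(Y^{y+Z})-Q_r(Y^y)\|$. By Lemma 4 and Markov's inequality, the set $\mathcal S=\{y:\Gamma(y)\le2\omega/\delta\}$ has probability at least $1/2$. By (2) and (3), $y$ is within $n^2/(Lm)$ bits of some $y'\in\mathcal S$, except with probability
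$$2e^{-n^2/(Lm)^2}\le2(2J)^{-2}\le\frac1{2J}.$$
For such $y$, the networks $Y^y$ and $Y^{y'}$ differ in at most a fraction $2/(Lm)$ of entries, and so do $Y^{y+Z}$ and $Y^{y'+Z}$. Using (3) once more,
$$\Gamma(y)\le(2+2/\delta)\,\omega\le(2+2/\delta)\,\omega_{Q_r}(1/\log^3K).$$
With probability at least $1/2$ this holds for all $r$ at once. Choose a $y$ for which it does and for which the conclusion of Lemma 3 holds. Set $Y_0=Y^y$ and $Y_1=Y^{y+Z}$. This proves part 2.

By Birkhoff's theorem, the mean product of $S_{y+Z}$ and $S_y$ under any coupling on $V$ is an average of values $A_y(\sigma,\sigma')$. So the two sign matrices disagree with probability within $7\eta/2$ of $1/2$.

Given a coupling on all $N$ agents, replace any drawn agent outside $V$ by an independent uniform element of $V$. The result is a coupling on $V$. The networks and the sign matrices describe the same outcomes unless one of the four drawn agents was replaced or a diagonal entry was drawn. This has probability at most $4(1-ns/N)+2/N=o(1)$, which proves part 1 with $4\eta$.

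Part 3 holds because $\tau\mapsto\tau+1$ reverses every sign, while the diagonal and the agents outside $V$ account for a vanishing fraction of entries. $\square$

### A.3 Proposition 2

Apply Proposition 1 to the summaries $Y\mapsto Q_r(1-Y)$. Since $K\to\infty$, we can let $\eta\to0$ slowly enough that $K\ge C$ and $C^2/\log^3K\to0$. At the threshold zero we have $f_t=1-Y_t$, and part 3 gives $F_t\to1/2$.

Under any coupling, $P(Y_1^*\ne Y_0^*)=F_1+F_0-2F(0,0)$. By part 1, $F(0,0)\to1/4$ uniformly over couplings.

Part 2 gives $\max_r\|Q_r(f_1)-Q_r(f_0)\|\to0$. Part 3 gives $\max_r\|Q_r(f_0)-Q_r(1-f_0)\|^2\le\eta\to0$. So both norms in (1) vanish uniformly in $r$, and the endpoints converge to $0$ and $1/2$. $\square$

Auerbach and Cai's eigenvalue lower bound pairs the eigenvalues of $f_1$ and $f_0$ in opposite orders, and is not literally of the form (1). It also gives nothing in the limit once $\lambda$ is included among the summaries. By Cauchy–Schwarz, it is within $o(1)$ of the same bound computed for $(f_0,f_0)$. That bound is at most the overlap of $f_0$ with any relabeling of itself, and by part 3 one such overlap is $o(1)$.

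### A.4 Proposition 3

The use of logarithmically many reference agents follows Arora, Frieze and Kaplan (2002). The comparison of product measures by Hellinger affinity follows Le Cam (1973).

For densities $P,P'$, write
$$H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2=2-2\int\sqrt{PP'}.$$
The function $H^2$ is jointly convex, and total variation distance is at most $H$. For Gaussians with identity covariance and means $\mu,\mu'$, we have $\int\sqrt{PP'}=e^{-|\mu-\mu'|^2/8}$, so $H^2\le|\mu-\mu'|^2/4$.

*Step 1: the summary.* Set
$$\theta=\varepsilon/1024,\qquad T=\lceil(9/\theta)\log(N/\theta)\rceil,\qquad M=\lceil800\log(4N^T)/\varepsilon^2\rceil .$$
Given reference agents $a=(a_1,\dots,a_T)\in[N]^T$, a *record* is generated as follows. Draw $u,u'$ independently and uniformly from $[N]$, and report $(X,X',O)$, where
$$X=(Y(u,a_t))_{t\le T}+\text{noise},\qquad X'=(Y(u',a_t))_{t\le T}+\text{noise},\qquad O=Y(u,u')+\text{noise}.$$
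All noise terms are independent standard normal. Let $\mu_{Y,a}$ be the density of a record, and define
$$P_Y=N^{-T}\sum_a\mu_{Y,a}^{\otimes M},\qquad Q(Y)=\frac{2\sqrt{P_Y}}{\sqrt{M(2T+1)}}\in L^2\big(\mathbb R^{M(2T+1)}\big).$$
The map $Q$ is label-free. The density $P_Y$ is a mixture of Gaussians, and each of the $M(2T+1)$ coordinates of the mean is an entry of $Y$ at a uniformly distributed position. Joint convexity gives $H^2(P_Y,P_{Y'})\le M(2T+1)\|Y-Y'\|^2/4$. So $Q$ is a summary.

*Step 2: most reference lists locate the respondents.* Fix $Y$ and $a$. Let
$$\hat Y(X,X')=E[Y(u,u')\mid X,X'],\qquad e(Y,a)=E\big(Y(u,u')-\hat Y(X,X')\big)^2 .$$
Let $\rho(i,i')$ be the mean squared difference between rows $i$ and $i'$ of $Y$. Let $\tilde u$ and $\tilde u'$ be fresh draws from the posteriors of $u$ given $X$ and of $u'$ given $X'$. The pairs $(u,\tilde u)$ and $(u',\tilde u')$ are independent and have uniform marginals. Changing one argument at a time gives
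$$e(Y,a)=\tfrac12E\big(Y(u,u')-Y(\tilde u,\tilde u')\big)^2\le2E\rho(u,\tilde u).$$
If $\varphi_i$ is the density of $X$ given $u=i$, then
$$P(u=i,\tilde u=i')=\frac1N\int\frac{\varphi_i\varphi_{i'}}{\sum_l\varphi_l}\le\frac1N\int\sqrt{\varphi_i\varphi_{i'}}=\frac1N\prod_{t\le T}e^{-(Y(i,a_t)-Y(i',a_t))^2/8}.$$
Since $e^{-x/8}\le1-x/9$ on $[0,1]$, the average of the right side over $a$ is at most $N^{-1}e^{-T\rho(i,i')/9}$. The average of $e(Y,a)$ over $a$ is therefore at most $2(\theta+Ne^{-T\theta/9})\le4\theta$.

Call $a$ *good for $Y$* if $e(Y,a)\le64\theta=\varepsilon/16$. By Markov's inequality, at most a fraction $1/16$ of lists are not good.

*Step 3: good lists give different records.* Suppose $D(Y_1,Y_0)\ge\varepsilon$. Let $a$ be good for $Y_1$ and let $a'$ be good for $Y_0$. Write $\mu_1=\mu_{Y_1,a}$, $\mu_0=\mu_{Y_0,a'}$ and $H=H(\mu_1,\mu_0)$. Let $\hat Y_1,\hat Y_0$ be the corresponding functions from Step 2. We show that $H\ge\varepsilon/20$.

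Consider the function $\psi=\operatorname{sign}(\hat Y_1-\hat Y_0)\,(O-\hat Y_0)$ of a record. Its mean is $E_{\mu_1}|\hat Y_1-\hat Y_0|$ under $\mu_1$ and zero under $\mu_0$. Its second moment is at most $2$ under both. By Cauchy–Schwarz,
$$E_{\mu_1}|\hat Y_1-\hat Y_0|=\int\psi\,(\sqrt{\mu_1}+\sqrt{\mu_0})(\sqrt{\mu_1}-\sqrt{\mu_0})\le2\sqrt2\,H\le3H .$$
Couple the first components $X_1$ and $X_0$ of the two records so that they differ with probability at most $H$. Draw $u_1$ and $u_0$ from the respective posteriors. Both are uniform, so this defines a coupling of agents. Take an independent copy, marked by primes. Then
$$E\big(\hat Y_1(X_1,X_1')-\hat Y_0(X_0,X_0')\big)^2\le2H+3H .$$
The triangle inequality in $L^2$ now gives
$$\sqrt\varepsilon\le\sqrt{D(Y_1,Y_0)}\le\sqrt{e(Y_1,a)}+\sqrt{5H}+\sqrt{e(Y_0,a')}\le\tfrac12\sqrt\varepsilon+\sqrt{5H}.$$
So $H\ge\varepsilon/20$, and $\int\sqrt{\mu_1\mu_0}\le e^{-\varepsilon^2/800}$.

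*Step 4: the mixtures are far apart.* Split $P_{Y_t}=G_t+B_t$ into the contributions of the good lists and of the others, so that $\int B_t\le1/16$. There are at most $N^{2T}$ pairs of good lists. Subadditivity of the square root and Step 3 give
$$\int\sqrt{G_1G_0}\le N^{2T}N^{-T}e^{-\varepsilon^2M/800}\le\tfrac14 .$$
By subadditivity again and Cauchy–Schwarz,
$$\int\sqrt{P_{Y_1}P_{Y_0}}\le\int\sqrt{G_1G_0}+\int\sqrt{B_1P_{Y_0}}+\int\sqrt{G_1B_0}\le\tfrac34 .$$
Therefore $\|Q(Y_1)-Q(Y_0)\|^2\ge2/(M(2T+1))$. The claim follows because $T=O(\varepsilon^{-1}\log(N/\varepsilon))$ and $M=O(\varepsilon^{-2}T\log N)$. $\square$

### A.5 Proposition 4

Let $\mathcal G$ be the set of multiples of $\sqrt\varepsilon/10$ in $[0,1]$, so that $|\mathcal G|\le11/\varepsilon$. For each set $\mathcal E\subseteq[N]^2$ of size $R$ and each $w\in\mathcal G^{\mathcal E}$, define
$$Q_{\mathcal E,w}(Y)=\frac1N\min_\sigma\Big(\sum_{(i,j)\in\mathcal E}\big(Y(\sigma i,\sigma j)-w_{ij}\big)^2\Big)^{1/2},$$
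where $\sigma$ ranges over permutations. Each of these is a real-valued summary. There are at most $\binom{N^2}{R}(11/\varepsilon)^R\le(30N^2/(\varepsilon R))^R$ of them.

Suppose $D(Y_1,Y_0)\ge\varepsilon$ and draw $\mathcal E$ uniformly. For each $\sigma$, the average of $(Y_0(\sigma i,\sigma j)-Y_1(i,j))^2$ over $\mathcal E$ is below $\varepsilon/2$ with probability at most $e^{-R\varepsilon^2/2}\le N^{-N}$. Since $N!<N^N$, some $\mathcal E$ has average at least $\varepsilon/2$ for every $\sigma$.

Let $w$ be $Y_1$ on this set, rounded down to $\mathcal G$. Then
$$Q_{\mathcal E,w}(Y_1)\le\frac{\sqrt{\varepsilon R}}{10N},\qquad Q_{\mathcal E,w}(Y_0)\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\frac{\sqrt{\varepsilon R}}N .$$
The difference is at least $\sqrt{\varepsilon R}/(2N)$. $\square$

### A.6 Corollary 1

Proposition 1 with $\eta=1/2-\varepsilon$ gives $\kappa_N(\varepsilon,J)\le C^2/\log^3K$ whenever $K\ge C$. If $J\le\exp(N^{2-\beta})$, then $K\ge N^\beta/2$. This proves the upper bound in part 1, and Proposition 3 gives the lower bound.

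If $\log J_N=o(N^2)$, then $K\to\infty$ and so $\kappa_N(\varepsilon,J_N)\to0$.

Otherwise $\log J_N\ge\gamma N^2$ along a subsequence, for some $\gamma>0$. Choose $t\in(0,1)$ with $t\log(30/(\varepsilon t))<\gamma/2$. For large $N$ in the subsequence, Proposition 4 applies with $R=\lceil tN^2\rceil$ and gives $\kappa_N(\varepsilon,J_N)\ge\varepsilon t/4$. $\square$
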